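\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\gm}{\mathbin{\#}}
\newcommand{\Qs}{Q^{\#}_{\alpha}}
\newcommand{\Ds}{D^{\#}_{\alpha}}
\newcommand{\Qt}{\widetilde{Q}_{\alpha}}
\newcommand{\Dt}{\widetilde{D}_{\alpha}}
\newcommand{\Qm}{Q^{\mathbb{M}}_{\alpha}}
\newcommand{\Dm}{D^{\mathbb{M}}_{\alpha}}
\newcommand{\Dreg}{\widetilde{D}^{\mathrm{reg}}_{\alpha}}

\title{Bounding regularized channel divergences without symmetry}
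\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fawzi and Fawzi showed that, for $\alpha\in(1,\infty)$ and completely positive maps in finite dimension, their divergence $\Ds$ evaluated on $m$ copies gives upper bounds that converge at an explicit rate to the regularized sandwiched R\'enyi divergence. We give a short proof of this theorem that uses no permutation symmetry, representation theory or minimax theorem. The main step is a one-shot pinching inequality for maps: once the input marginal is averaged with the maximally mixed state, the output spectrum is controlled by that of the Choi operator. The proof also lowers the factor $d^2+d$ in the error term to $d+1$, where $d$ is the product of the input and output dimensions. As consequences, we recover the chain rule for the sandwiched divergence and give a short derivation of the strong converse exponent for pairs of channels with finite divergence.
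\end{abstract}

\section{Introduction}

Let $\alpha\in(1,\infty)$. For nonnegative vectors $p$ and $q$, put
\[
Q_\alpha(p\|q)=\sum_{x:\,p_x>0}p_x^{\alpha}q_x^{1-\alpha}\in[0,\infty].
\]
Their R\'enyi divergence is $D_\alpha=\frac{1}{\alpha-1}\log Q_\alpha$. Three extensions of $Q_\alpha$ to positive semidefinite operators $\rho,\sigma$ will concern us. The measured one, $\Qm(\rho\|\sigma)$, is the supremum of $Q_\alpha(p\|q)$ over all orthonormal bases, where $p$ and $q$ are the diagonals of $\rho$ and $\sigma$ in the basis. The other two are
\begin{align}
\Qt(\rho\|\sigma)&=\tr\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^{\alpha}\Big],\label{eq:sand}\\
\Qs(\rho\|\sigma)&=\inf\{\tr A \;:\; A\ge0,\ \rho\le\sigma\gm A\}.\label{eq:sharp}
\end{align}
The sandwiched quantity \eqref{eq:sand} comes from \cite{MDSFT13,WWY14}. Its powers are taken on the support of $\sigma$, and it is infinite unless this support contains that of $\rho$. The quantity \eqref{eq:sharp} is due to Fawzi and Fawzi \cite{FF21}, and $\gm$ is the matrix geometric mean of weight $1/\alpha$ (see Section~\ref{sec:gm}). Applying $\frac1{\alpha-1}\log$ gives the divergences $\Dm$, $\Dt$ and $\Ds$.

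Let $\cN,\cM$ be completely positive maps from a system $X$ to a system $Y$, with Choi operators $J^{\cN},J^{\cM}$. For $\omega\ge0$ on $X$, write
\[
\rho_\omega=\omega^{1/2}J^{\cN}\omega^{1/2},\qquad \sigma_\omega=\omega^{1/2}J^{\cM}\omega^{1/2}.
\]
Each quantity $\mathbf{Q}$ above, and likewise each divergence, is extended to maps by
\begin{equation}\label{eq:channel}
\mathbf{Q}(\cN\|\cM)=\sup_{\omega\ge0,\ \tr\omega=1}\mathbf{Q}(\rho_\omega\|\sigma_\omega).
\end{equation}
Product inputs show that $\Dt(\cN^{\otimes n}\|\cM^{\otimes n})$ is superadditive in $n$. By Fekete's lemma,
\begin{equation}\label{eq:reg}
\Dreg(\cN\|\cM):=\lim_{n\to\infty}\tfrac1n\Dt(\cN^{\otimes n}\|\cM^{\otimes n})=\sup_{n\ge1}\tfrac1n\Dt(\cN^{\otimes n}\|\cM^{\otimes n}).
\end{equation}
The main theorem of Fawzi and Fawzi \cite[Theorem 5.1]{FF21} says that $\Dreg(\cN\|\cM)$ lies between $\frac1m\Dt(\cN^{\otimes m}\|\cM^{\otimes m})$ and $\frac1m\Ds(\cN^{\otimes m}\|\cM^{\otimes m})$, and is within
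\[
\frac{\alpha}{\alpha-1}\,\frac{(d^2+d)\log(m+d)}{m},\qquad d=\dim X\dim Y,
\]
of both. The algorithms of \cite{FST22,XF26} build on this hierarchy.

The proof in \cite{FF21}, which is the only one we know of, has two halves. For the upper bound, $\Ds(\cN\|\cM)$ is turned into a convex program by a compactness argument and Sion's minimax theorem, and this gives subadditivity. It is then compared with $\Dt$ through the regularization of the measured divergence \cite{MO15}. For the error term, the input is made permutation invariant using \cite{LKDW18}, the eigenvalues of the output are counted by Schur--Weyl duality, and the output is pinched.

\paragraph{Contributions} We replace both halves by direct arguments. Beyond linear algebra, we use three standard properties of the geometric mean and the data-processing inequality for $\Dt$. No result of \cite{FF21} is assumed.
\begin{itemize}
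\item In Section~\ref{sec:states} we write $\Qs$ as the least cost of a \emph{cover} of $\rho$ by multiples of pieces of $\sigma$. After this, each upper bound on $\Qs$ amounts to exhibiting a cover.
\item In Section~\ref{sec:maps} we prove, for arbitrary completely positive maps, the one-shot inequality
\[
\Ds(\cN\|\cM)\le\Dm(\cN\|\cM)+\frac{\alpha}{\alpha-1}\log\Big(2\,|\mathrm{spec}(J^{\cM})|\,\big\lceil\log(1+\dim X)\big\rceil\Big).
\]
Apart from the number of distinct eigenvalues of $J^{\cM}$, the loss involves only a double logarithm of the dimension. The inequality can therefore be applied to tensor powers as it stands. Subadditivity follows by composing covers.
\item In Section~\ref{sec:hierarchy} we deduce the theorem, with $d+1$ in place of $d^2+d$. The rest of Section~\ref{sec:app} derives the chain rule and the strong converse exponent of \cite{FF21} from it.
\end{itemize}

Several ingredients are borrowed. The description by covers combines Matsumoto's reverse tests \cite{Mat13} with the formula of Bergh, Salzmann and Datta for $\Qs$ \cite[Proposition 1]{BSD21}. Deriving chain rules from reverse tests is the idea of Berta and Tomamichel \cite{BT22}. They gave a short proof of the sandwiched chain rule, but no convergence rate for \eqref{eq:reg}. The pinching inequality is Hayashi's \cite{Hay02}, and grouping eigenvalues by scale before pinching appears in \cite{TH13}. Hayashi and Yamasaki \cite{HY24} combine such grouping with mixing in a full-rank state, in their proof of the generalized quantum Stein's lemma. What we add is to mix the input marginal and to compare the output spectrum with that of $J^{\cM}$, which may be singular or arbitrarily ill conditioned.

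\subsection{Notation}

All spaces have finite dimension. Logarithms are in base $2$ and $\log0=-\infty$. As in \cite{FF21}, the divergences carry no correction when $\tr\rho\neq1$. In particular, all three quantities satisfy $\mathbf{Q}(c\rho\|c\sigma)=c\,\mathbf{Q}(\rho\|\sigma)$ for $c>0$. We write $\rho\ll\sigma$ for inclusion of supports and $|\mathrm{spec}(A)|$ for the number of distinct eigenvalues of $A$. A contraction is a linear operator of norm at most $1$, possibly between different spaces. The Choi operator is $J^{\cN}=(\mathrm{id}\otimes\cN)(\proj{\Phi})$, where $|\Phi\rangle=\sum_x|x\rangle|x\rangle$. Thus $\rho_\omega$ and $\sigma_\omega$ are the outputs on the vector $(\omega^{1/2}\otimes I)|\Phi\rangle$. Identity factors are usually omitted.

\section{Geometric means and data processing}\label{sec:gm}

For $A>0$ and $B\ge0$, let $A\gm B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/\alpha}A^{1/2}$. For singular $A$, one takes the limit of $(A+\varepsilon I)\gm B$ as $\varepsilon\downarrow0$. The following hold for all positive semidefinite arguments \cite{KA80}:
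\begin{itemize}
\item[(i)] $A\gm B=A^{1-1/\alpha}B^{1/\alpha}$ if $A$ and $B$ commute;
\item[(ii)] $(CAC^*)\gm(CBC^*)=C(A\gm B)C^*$ if $C$ is invertible;
\item[(iii)] $\sum_i(A_i\gm B_i)\le(\sum_iA_i)\gm(\sum_iB_i)$.
\end{itemize}

The data-processing inequality \cite{FL13,Bei13} states that $\Qt$ does not increase when the same completely positive trace-preserving map is applied to both arguments. For a measurement, and for the map that adds up the blocks of a direct sum, it reads
\begin{equation}\label{eq:dpi}
\Qm\le\Qt,\qquad \Qt\Big(\sum_i\rho_i\,\Big\|\sum_i\sigma_i\Big)\le\sum_i\Qt(\rho_i\|\sigma_i).
\end{equation}
We also use Weyl's monotonicity principle: if $A\le B$, then the $i$-th largest eigenvalue of $A$ is at most that of $B$. It implies that $\Qt(\rho\|\sigma)$ is nondecreasing in $\rho$.

\section{Bounds for positive semidefinite operators}\label{sec:states}

A \emph{cover} of $(\rho,\sigma)$ is a finite family $(t_i,\sigma_i)$ of numbers $t_i\ge0$ and operators $\sigma_i\ge0$ such that
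\[
\rho\le\sum_it_i\sigma_i\qquad\text{and}\qquad\sum_i\sigma_i\le\sigma .
\]
Its \emph{cost} is $\sum_it_i^\alpha\tr\sigma_i$. Without changing the cost, we can arrange $\sum_i\sigma_i=\sigma$ by adding a piece with $t_i=0$, and we can split the pieces so that each has rank one.

\begin{lemma}[Covers]\label{lem:cover}
For all $\rho,\sigma\ge0$, the infimum of the costs of the covers of $(\rho,\sigma)$ is $\Qs(\rho\|\sigma)$. Moreover,
\begin{align}
\Qt(\rho\|\sigma)&\le\Qs(\rho\|\sigma),\label{eq:order}\\
\Qs(C\rho C^*\|C\sigma C^*)&\le\Qs(\rho\|\sigma)\qquad\text{for every contraction }C.\label{eq:contract}
\end{align}
\end{lemma}

\begin{proof}
Take a cover with $\sum_i\sigma_i=\sigma$. Its cost is the trace of $A=\sum_it_i^\alpha\sigma_i$, and $A$ is feasible in \eqref{eq:sharp} because (iii) and (i) give
\[
\sigma\gm A\ge\sum_i\sigma_i\gm(t_i^\alpha\sigma_i)=\sum_it_i\sigma_i\ge\rho .
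\]
Conversely, let $A$ be feasible. An invertible congruence turns $\sigma+A$ into a projector, and the two summands then commute. Hence there is a basis $\{v_i\}$, not necessarily orthonormal, with $\sigma=\sum_iq_i\proj{v_i}$ and $A=\sum_ia_i\proj{v_i}$, where $q_i,a_i\ge0$. By (ii) and (i),
\[
\rho\le\sigma\gm A=\sum_iq_i^{1-1/\alpha}a_i^{1/\alpha}\proj{v_i}.
\]
So the pairs $\big((a_i/q_i)^{1/\alpha},\,q_i\proj{v_i}\big)$ with $q_i>0$ form a cover of cost at most $\tr A$.

Inequality \eqref{eq:order} holds because, for any cover with $\sum_i\sigma_i=\sigma$, monotonicity and \eqref{eq:dpi} give
\[
\Qt(\rho\|\sigma)\le\Qt\Big(\sum_it_i\sigma_i\,\Big\|\sum_i\sigma_i\Big)\le\sum_i\Qt(t_i\sigma_i\|\sigma_i)=\sum_it_i^\alpha\tr\sigma_i .
\]
For \eqref{eq:contract}, replace each $\sigma_i$ by $C\sigma_iC^*$, which does not increase its trace.
\end{proof}

\begin{lemma}[Pinching by scales]\label{lem:pinch}
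Let $\rho,\sigma\ge0$, and suppose that the nonzero eigenvalues of $\sigma$ lie in a union of $K\ge1$ intervals $[a_j,2a_j]$. Then
\[
\Qs(\rho\|\sigma)\le\tfrac12(2K)^\alpha\,\Qm(\rho\|\sigma).
\]
\end{lemma}

\begin{proof}
The right-hand side is infinite unless $\rho\ll\sigma$, so we may work on the support of $\sigma$. Assign each eigenvalue to one interval containing it, and let $\Pi_1,\dots,\Pi_K$ be the resulting spectral projectors. Choose an orthonormal basis $\{v\}$ by diagonalizing $\Pi_j\rho\Pi_j$ in the range of each $\Pi_j$. Put $p_v=\langle v|\rho|v\rangle$ and $q_v=\langle v|\sigma|v\rangle>0$. Then
\[
\rho\le K\sum_j\Pi_j\rho\Pi_j=K\sum_vp_v\proj{v},\qquad
\sum_v\frac{q_v}{2}\proj{v}\le\sum_ja_j\Pi_j\le\sigma .
\]
The first inequality is the Cauchy--Schwarz bound $\|\sum_j\rho^{1/2}\Pi_jx\|^2\le K\sum_j\|\rho^{1/2}\Pi_jx\|^2$. Thus the pairs $\big(2Kp_v/q_v,\ \frac{q_v}2\proj{v}\big)$ form a cover, and its cost is $\frac12(2K)^\alpha Q_\alpha(p\|q)$.
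\end{proof}

\section{Bounds for completely positive maps}\label{sec:maps}

We would like to apply Lemma~\ref{lem:pinch} to $\sigma_\omega$, but $\omega$ may have eigenvalues at many different scales. Adding the maximally mixed state to $\omega$ leaves only about $\log\dim X$ scales, at the price of a factor $2$.

\begin{proposition}[Pinching for maps]\label{prop:pinch}
Let $\cN,\cM$ be completely positive maps from $X$ to $Y$. Put $k=|\mathrm{spec}(J^{\cM})|$ and $\ell=\lceil\log(1+\dim X)\rceil$. Then
\[
\Qs(\cN\|\cM)\le(2k\ell)^\alpha\,\Qm(\cN\|\cM).
\]
\end{proposition}

\begin{proof}
Write $J=J^{\cM}$ and $\mu=1/\dim X$. Given a state $\omega$, let $\tau=\omega+\mu I$. Then $\tr\tau=2$ and $\mu I\le\tau\le2^\ell\mu I$. The operator $\sigma_\tau=\tau^{1/2}J\tau^{1/2}$ has the same eigenvalues as $J^{1/2}\tau J^{1/2}$, and
\[
\mu J\le J^{1/2}\tau J^{1/2}\le2^\ell\mu J .
\]
By Weyl's principle, every eigenvalue of $\sigma_\tau$ lies in $[\mu\lambda,2^\ell\mu\lambda]$ for some eigenvalue $\lambda$ of $J$. So Lemma~\ref{lem:pinch} applies to $\sigma_\tau$ with $K=k\ell$.

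Since $\omega\le\tau$, the operator $\omega^{1/2}\tau^{-1/2}$ is a contraction, and conjugation by it sends $(\rho_\tau,\sigma_\tau)$ to $(\rho_\omega,\sigma_\omega)$. By \eqref{eq:contract} and Lemma~\ref{lem:pinch},
\[
\Qs(\rho_\omega\|\sigma_\omega)\le\Qs(\rho_\tau\|\sigma_\tau)\le\tfrac12(2k\ell)^\alpha\,\Qm(\rho_\tau\|\sigma_\tau)=(2k\ell)^\alpha\,\Qm(\rho_{\tau/2}\|\sigma_{\tau/2}).
\]
As $\tau/2$ is a state, the claim follows.
\end{proof}

The next inequality is the chain rule of \cite[Proposition 4.5]{FF21}. With covers, it comes straight from the definition \eqref{eq:channel}.

\begin{proposition}[Composing covers]\label{prop:chain}
Let $\cN,\cM$ be completely positive maps from $X$ to $Y$, and let $\rho,\sigma\ge0$ act on $R\otimes X$. If both factors on the right are finite, then
\begin{equation}\label{eq:chain}
\Qs(\cN(\rho)\|\cM(\sigma))\le\Qs(\cN\|\cM)\,\Qs(\rho\|\sigma).
\end{equation}
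Consequently, for all $n\ge1$,
\begin{equation}\label{eq:sub}
\Qs(\cN^{\otimes n}\|\cM^{\otimes n})\le\Qs(\cN\|\cM)^n .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\lambda>\Qs(\cN\|\cM)$. By the Schmidt decomposition, every unit vector of $R\otimes X$ has the form $(C\omega^{1/2}\otimes I)|\Phi\rangle$ with $\omega$ a state and $C$ a contraction. So \eqref{eq:contract} gives $\Qs(\cN(\psi)\|\cM(\psi))<\lambda$ for every pure state $\psi$.

Take a cover $(t_i,\sigma_i)$ of $(\rho,\sigma)$ with pieces of rank one. By the previous paragraph and rescaling, each pair $(\cN(\sigma_i),\cM(\sigma_i))$ has a cover $(u_{ij},\eta_{ij})_j$ of cost at most $\lambda\tr\sigma_i$. Then
\[
\cN(\rho)\le\sum_it_i\,\cN(\sigma_i)\le\sum_{i,j}t_iu_{ij}\eta_{ij},\qquad
\sum_{i,j}\eta_{ij}\le\sum_i\cM(\sigma_i)\le\cM(\sigma).
\]
Hence $(t_iu_{ij},\eta_{ij})$ is a cover of $(\cN(\rho),\cM(\sigma))$ of cost at most $\lambda\sum_it_i^\alpha\tr\sigma_i$. Taking infima over the first cover and over $\lambda$ proves \eqref{eq:chain}.

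For \eqref{eq:sub}, we may assume that the right-hand side is finite. Start from a pure state $\psi$, for which $\Qs(\psi\|\psi)\le1$, and apply \eqref{eq:chain} to the $n$ input systems one after the other.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Convergence of the hierarchy}\label{sec:hierarchy}

The following statement contains all the inequalities of \cite[Theorem 5.1]{FF21}, with the error term divided by $d$.

\begin{theorem}\label{thm:main}
Let $\alpha\in(1,\infty)$, let $\cN,\cM$ be completely positive maps from $X$ to $Y$, and let $d=\dim X\dim Y$. For every $m\ge1$,
\begin{equation}\label{eq:main1}
\tfrac1m\Dm(\cN^{\otimes m}\|\cM^{\otimes m})\le\tfrac1m\Dt(\cN^{\otimes m}\|\cM^{\otimes m})\le\Dreg(\cN\|\cM)\le\tfrac1m\Ds(\cN^{\otimes m}\|\cM^{\otimes m}),
\end{equation}
and the two ends of this chain satisfy
\begin{equation}\label{eq:main2}
\tfrac1m\Ds(\cN^{\otimes m}\|\cM^{\otimes m})\le\tfrac1m\Dm(\cN^{\otimes m}\|\cM^{\otimes m})+\frac{\alpha}{\alpha-1}\,\frac{(d+1)\log(m+d)}{m}.
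\end{equation}
\end{theorem}

\begin{proof}
The first two inequalities in \eqref{eq:main1} come from \eqref{eq:dpi} and \eqref{eq:reg}. For the third, \eqref{eq:order} and \eqref{eq:sub} give
\[
\Dt(\cN^{\otimes mn}\|\cM^{\otimes mn})\le\Ds(\cN^{\otimes mn}\|\cM^{\otimes mn})\le n\,\Ds(\cN^{\otimes m}\|\cM^{\otimes m}).
\]
Divide by $mn$ and let $n\to\infty$.

For \eqref{eq:main2}, apply Proposition~\ref{prop:pinch} to $\cN^{\otimes m}$ and $\cM^{\otimes m}$. An eigenvalue of $(J^{\cM})^{\otimes m}$ is determined by how often each of the $d$ eigenvalues of $J^{\cM}$ occurs as a factor, so $k\le(m+1)^{d-1}$. Also $1+(\dim X)^m\le(1+d)^m\le2^{md}$, so $\ell\le md$. Therefore
\[
2k\ell\le2md\,(m+1)^{d-1}\le(m+d)^{d+1}.\qedhere
\]
\end{proof}

\begin{remark}[Well-conditioned maps]
Suppose that $\cM\ne0$, and let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $J^{\cM}$. In the proof of Proposition~\ref{prop:pinch}, all nonzero eigenvalues of $\sigma_\tau$ are within a factor $\kappa(1+\dim X)$ of each other. One may thus take $K=\lceil\log(\kappa(1+\dim X))\rceil$ intervals for one copy and $mK$ intervals for $m$ copies. So \eqref{eq:main2} also holds with the error term $\frac{\alpha}{\alpha-1}\frac{\log(2mK)}{m}$.
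\end{remark}

\begin{remark}[The convex program]
For computations, \cite[Theorem 4.1]{FF21} identifies $\Qs(\cN\|\cM)$ with $\inf_{A\in F}\|\tr_YA\|_\infty$, where $F=\{A\ge0:J^{\cN}\le J^{\cM}\gm A\}$. Theorem~\ref{thm:main} does not need this identity, but we recall the argument for completeness. If $F$ is empty, both sides are infinite. Otherwise let $g(\omega)=\inf_{A\in F}\tr(\omega A)$. Since $F$ is convex by (ii) and (iii), the minimax theorem shows that the value of the program is the supremum of $g$ over states. By (ii), $g(\omega)=\Qs(\rho_\omega\|\sigma_\omega)$ for $\omega>0$. Both functions are homogeneous in $\omega$, and neither decreases when $\omega$ is replaced by $\omega+\varepsilon I$ (for the second, use \eqref{eq:contract}). Their suprema over states are therefore equal.
\end{remark}

\subsection{The chain rule and amortization}

Let $\Dt^{\mathrm a}(\cN\|\cM)$ be the supremum of $\Dt(\cN(\rho)\|\cM(\sigma))-\Dt(\rho\|\sigma)$ over all systems $R$ and all states $\rho\ll\sigma$ on $R\otimes X$. This is the amortized divergence of \cite{WBHK20}. The next statements follow from Theorem~\ref{thm:main} by the limiting argument of \cite{FF21}.

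\begin{corollary}\label{cor:chain}
For all $\rho,\sigma\ge0$, we have $\frac1n\Ds(\rho^{\otimes n}\|\sigma^{\otimes n})\to\Dt(\rho\|\sigma)$. If $\cN\ne0$ and $\cM$ are completely positive maps from $X$ to $Y$, and $\rho\neq0$ and $\sigma$ are positive semidefinite on $R\otimes X$, then
\begin{equation}\label{eq:chainsand}
\Dt(\cN(\rho)\|\cM(\sigma))\le\Dreg(\cN\|\cM)+\Dt(\rho\|\sigma).
\end{equation}
For such maps, $\Dt^{\mathrm a}(\cN\|\cM)=\Dreg(\cN\|\cM)$.
\end{corollary}

\begin{proof}
The limit is Theorem~\ref{thm:main} with $\dim X=1$, since $\Dt$ is additive on tensor products of operators. In \eqref{eq:chainsand} we may assume that the right-hand side is finite. Apply \eqref{eq:chain} to the $n$-th tensor powers of $\cN,\cM,\rho,\sigma$, take $\frac{1}{n(\alpha-1)}\log$, and let $n\to\infty$. This also proves $\Dt^{\mathrm a}\le\Dreg$. Conversely, the difference defining $\Dt^{\mathrm a}$ is unchanged when $\rho$ or $\sigma$ is rescaled. Applying the maps to one input system at a time thus gives $\Dt(\cN^{\otimes n}\|\cM^{\otimes n})\le n\Dt^{\mathrm a}(\cN\|\cM)$.
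\end{proof}

\subsection{Channel discrimination}

Now let $\cN$ and $\cM$ be trace preserving. A strategy makes $n$ uses of an unknown channel, with arbitrary quantum operations in between, and then accepts or rejects. It is nonadaptive if all the uses are made in parallel. Let $p_n$ and $q_n$ be the acceptance probabilities under $\cN$ and $\cM$. The strong converse exponent is
\[
H(r)=\inf\Big\{\limsup_{n\to\infty}-\tfrac1n\log p_n\;:\;\limsup_{n\to\infty}\tfrac1n\log q_n\le-r\Big\},
\]
where the infimum is over sequences of strategies. It was determined in \cite[Theorem 5.5]{FF21}, whose proof makes the same support assumption as below and relies on the exponent for states \cite{MO15} and on a second minimax exchange. Because Theorem~\ref{thm:main} is stated for the measured divergence, a supporting line and a classical tail bound suffice.

\begin{theorem}
Let $\cN,\cM$ be completely positive and trace preserving, with $J^{\cN}\ll J^{\cM}$. For every $r>0$,
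\[
H(r)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(r-\Dreg(\cN\|\cM)\big),
\]
and the value is the same if only nonadaptive strategies are allowed.
\end{theorem}

\begin{proof}
Call the right-hand side $E(r)$. The lower bound is the argument of \cite{WBHK20}. Use \eqref{eq:chainsand} at each channel use and data processing at every other step. This gives $p_n^\alpha\le\big(2^{n\Dreg(\cN\|\cM)}q_n\big)^{\alpha-1}$, whence $H(r)\ge E(r)$.

For $x\in\mathbb R$, let $e(x)$ be the infimum of $-\frac1n\log p$ over all $n\ge1$ and all nonadaptive $n$-use strategies whose acceptance probabilities $(p,q)$ satisfy $q\le2^{-nx}$. Tossing a biased coin shows that $0\le e(x)\le\max\{x,0\}$. If several strategies are run independently and we accept only when all of them accept, the probabilities multiply. Repeating one strategy, and discarding any leftover uses, gives $H(r)\le e(r)$ with nonadaptive strategies. It remains to prove $e(r)\le E(r)$.

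Combining $n_2$ runs of an $n_1$-use strategy with $n_1$ runs of an $n_2$-use strategy shows that $e$ is midpoint convex. Being locally bounded, it is convex. Let $x\mapsto sx-c$ be a supporting line at $r$. The bounds on $e$ force $s\in[0,1]$ and $c\ge0$.

Suppose first that $s=0$, so that $e(r)=0$. Choose $t$ with $J^{\cN}\le tJ^{\cM}$. All likelihood ratios after $n$ parallel uses are at most $t^n$, so $\Dm(\cN^{\otimes n}\|\cM^{\otimes n})\le n\log t$. By Theorem~\ref{thm:main}, $\Dreg(\cN\|\cM)\le\log t$ for every $\alpha$. Letting $\alpha\downarrow1$ gives $E(r)\ge0$.

Suppose now that $s>0$. The inequality $e(x)\ge sx-c$ at $x=-\frac1n\log q$ shows that every nonadaptive $n$-use strategy with $q>0$ satisfies
\begin{equation}\label{eq:weak}
p\le2^{nc}q^s .
\end{equation}
This remains true for $q=0$, since then $p=0$. Fix $1<\alpha<\beta$ with $\frac{\beta-1}{\beta}<s$. Let $P$ and $Q$ be the outcome distributions under $\cN^{\otimes n}$ and $\cM^{\otimes n}$ for some input and some measurement, and put $L=2^{-nc/s}P/Q$. For $u>1$, the test that accepts when $L>u$ has $p=P(L>u)$ and $q\le2^{-nc/s}p/u$. By \eqref{eq:weak},
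\[
p\le(p/u)^s\le(p/u)^{(\beta-1)/\beta},\qquad\text{and so}\qquad P(L>u)\le u^{1-\beta}.
\]
Integrating this tail bound yields
\[
2^{-(\alpha-1)nc/s}\,Q_\alpha(P\|Q)=\mathbb E_P\big[L^{\alpha-1}\big]\le1+(\alpha-1)\int_1^\infty u^{\alpha-\beta-1}\,du=\frac{\beta-1}{\beta-\alpha}.
\]
The last constant does not depend on $n$, the input or the measurement. Theorem~\ref{thm:main} therefore gives $\Dreg(\cN\|\cM)\le c/s$ whenever $\frac{\alpha-1}{\alpha}<s$. Letting $\frac{\alpha-1}{\alpha}\uparrow s$, we obtain $E(r)\ge s(r-c/s)=e(r)$.
\end{proof}

\section{Discussion}

The error bound \eqref{eq:main2} uses only two features of $\cM^{\otimes m}$: its Choi operator has polynomially many distinct eigenvalues, and the logarithm of its input dimension is linear in $m$. Nothing is used about the first map. In particular, \eqref{eq:main2} stays true when $\cN^{\otimes m}$ is replaced by any completely positive map from $X^{\otimes m}$ to $Y^{\otimes m}$, which may be useful for channels with correlated noise.

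We have not determined whether the factor $d+1$ is of the right order among bounds that depend only on the dimensions. Also, as in \cite{FF21}, the error term diverges when $\alpha\downarrow1$. Our argument thus does not give the continuity of $\Dreg$ at $\alpha=1$, which was left open in \cite{FF21} and was recently proved in \cite{GJL26,SS26,WY26}. It would be interesting to know whether Proposition~\ref{prop:pinch} has a counterpart for $\Dreg$ that stays bounded in this limit.

\end{document}
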